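\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Dual ascent on Hadamard manifolds]{Dual ascent with unreliable directed communications on Hadamard manifolds: exact finite-dimensional duals and a rank dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sums of strongly geodesically convex functions on a Hadamard manifold, with subgradients bounded on a known ball that contains the minimizer. We show that these problems have a common finite-dimensional dual with no duality gap. If local computation is unrestricted and every operation recurs within a bounded time, Pang's dual ascent then solves them over unreliable directed networks. It needs no network-dependent parameter, and it converges linearly for smooth functions such as those defining Fr\'echet means. On a symmetric space, for a ball of radius $r$ and subgradient bound $4r$, the least dimension of such a dual is polynomially bounded in $r$ if all irreducible factors have rank one, and is exponential in $r$ otherwise.
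\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $(V,E)$ be a strongly connected directed graph with $n$ nodes. Let $M$ be an $m$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature. We study
\begin{equation}\label{eq:P}
\min_{x\in M}\ \sum_{i\in V}F_i(x),\qquad\text{for example }F_i(x)=f_i(x)+\tfrac12d(x,\bar x_i)^2,
\end{equation}
where $f_i$ is geodesically convex and only node $i$ knows $F_i$. When all $f_i$ vanish, the minimizer is the Fr\'echet mean of the points $\bar x_i$. Standard examples of $M$ are hyperbolic space and the space $\mathcal P_p$ of positive definite $p\times p$ matrices, with $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$.

Fix a closed ball $B\subset M$ with center $o$ and radius $r\ge1$, and a number $\Gamma\ge r$. We call \eqref{eq:P} \emph{admissible} if each $F_i:M\to\R$ is $1$-strongly convex along geodesics, its subgradients at points of $B$ have norm at most $\Gamma$, and the minimizer $x^*$ of the sum lies in $B$. The optimal value is denoted by $F^*$. Fr\'echet means of points of $B$ are admissible with $\Gamma=2r$.

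For $M=\R^m$, Bof, Carli and Schenato \cite{BCS} compute averages despite asynchrony and lost packets. Pang \cite{P1} found that their algorithm increases a dual objective, and added a proximal step that handles the functions $f_i$. His method has no step size to be matched to the network, and no operation can undo earlier progress. It converges linearly in the smooth case \cite{P2}.

These properties rest on the fact that packets can be added, so that their sum is conserved. On a curved manifold, tangent vectors at different points have no canonical sum. Consensus iterations can still reach agreement, but in general not at the Fr\'echet mean \cite{TAV}. Other approaches use a Lie group structure \cite{KTM}, intrinsic steps with sublinear rates \cite{NU,FT}, or gradient tracking with doubly stochastic weights \cite{HY}. We do not know of an earlier method for general Hadamard manifolds with the properties in \cite{P1,P2}.

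We therefore ask which geometries have a dual on which Pang's method can run. Any map $\Phi:B\to\R^N$ gives the lower bound
\begin{equation}\label{eq:D}
F^*\ \ge\ \sup_{\sum_iu_i=0}\ \sum_{i\in V}\ \inf_{x\in B}\big[F_i(x)-\langle u_i,\Phi(x)\rangle\big].
\end{equation}
The difference of the two sides is the \emph{duality gap}. We call $\Phi$ \emph{exact} if the gap is zero for every admissible problem, with any number of nodes. In $\R^m$ the identity map is exact. The choice $\Phi=\log_o$ corresponds to the Fenchel conjugate of \cite{BHS}, which depends on the base point. Duals built from larger function spaces are used as approximations for nonconvex problems in \cite{BLM}.

\subsection{Contributions of this paper}

We prove three results for admissible problems.

\begin{enumerate}
\item On every Hadamard manifold there is an exact $\Phi$ with $N$ finite, depending only on $B$ and $\Gamma$. Each node can extend its own function to a strongly convex function on $\R^N$ so that the sum is minimized at $\Phi(x^*)$ (Theorem \ref{thm:ext}). If every operation recurs within a bounded time, the resulting dual ascent has squared error $O(1/k)$, and converges linearly for Lipschitz gradients (Theorem \ref{thm:conv}). Its packets have $N+1$ entries, whatever the network and the accuracy.

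\item In real hyperbolic space one can take $N=O(mr^7\Gamma^2)$, which is linear in $m$. On any fixed manifold of bounded geometry with curvature bounded above by a negative constant, $N$ is polynomial in $\Gamma$ (Theorem \ref{thm:upper}).

\item If $M$ is symmetric with an irreducible factor of rank at least two, and $\Gamma\ge4r$, then every exact $\Phi$ has $N\ge e^{cr}$ for large $r$ (Theorem \ref{thm:lower}).
\end{enumerate}

This classifies all symmetric Hadamard manifolds. For $\mathcal P_p$ with $\Gamma=4r$, duals of polynomial dimension exist if and only if $p\le2$. The same division by rank occurs in the theory of completely bounded multipliers \cite{CH,HL}, and several of our estimates adapt ideas from that subject.

We count communication only, and do not claim that $\Phi$ or the extensions can be evaluated efficiently. Indicator functions, which \cite{P1} allows, are not admissible. The lower bound concerns duals of the form \eqref{eq:D}, and not all distributed algorithms.

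\section{Algorithm derivation and description}

We derive the algorithm by approximating the logarithm map with a kernel of finite rank. Write $D(x,y)=\frac12d(x,y)^2$. This function is smooth on $M\times M$, and $\nabla_xD(x,y)=-\log_xy$. Covariant derivatives are measured in operator norm.

\begin{defn}(Liftings)
A \emph{$\delta$-lifting} of $B$, with dimension $N$ and constant $\Lambda\ge1$, consists of a $\frac12$-Lipschitz map $\Phi:B\to\R^N$ with $\Phi(o)=0$ and a smooth field of linear maps $S_x:\R^N\to T_xM$, such that $\|S\|,\|\nabla S\|\le\Lambda$ and
\begin{equation}\label{eq:lift}
\big\|S_x(\Phi(y)-\Phi(x))-\log_xy\big\|\le\delta\,d(x,y)^2\qquad\text{for all }x,y\in B.
\end{equation}
\end{defn}

\begin{defn}(Factorizations)
A \emph{factorization with error $\eta$} is a pair of smooth maps $\alpha,\beta$ from $B$ to a real Hilbert space such that $e(x,y)=\langle\alpha(x),\beta(y)\rangle-D(x,y)$ satisfies
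\begin{equation}\label{eq:fact}
\|\nabla_xe\|\le\eta\ \text{ on }B\times B,\qquad
\|\nabla_x\nabla_ye\|,\ \|\nabla_x\nabla_y^2e\|\le\eta\ \text{ where }d(x,y)\le1.
\end{equation}
It has \emph{$j$-size} $A\ge1$ if the derivatives of $\alpha$ and $\beta$ of orders $0,\dots,j$ are bounded by $A$.
\end{defn}

\begin{lem}\label{lem:lift}(Construction of liftings)
\begin{enumerate}
\item A factorization in $\R^N$ with error $\eta\le\frac12$ and $2$-size $A$ gives a $6\eta$-lifting with dimension $N$ and constant $20A^4$.
\item The ball $B$ has a $\delta$-lifting for every $\delta>0$.
\item If $M$ is a product, then $\delta$-liftings of the balls of radius $r$ in the factors give a $\delta$-lifting of $B$. The dimensions add, and the constant is the largest of the constants.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $P_x=-(d\alpha_x)^*d\beta_x$. The differential of $\log_x$ at $x$ is the identity, so $\|P_x-I\|\le\eta$ and $\|P_x^{-1}\|\le2$. Define
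\[
\ell_x(y)=-(d\alpha_x)^*(\beta(y)-\beta(x))=\log_xy-\nabla_xe(x,y)+\nabla_xe(x,x).
\]
Write $y=\exp_x(\rho v)$ with $\|v\|=1$, and put $R(\rho)=\ell_x(y)-\rho P_xv$. Then $R(0)=R'(0)=0$, and $\|R''\|\le\eta$ for $\rho\le1$. For $\rho\ge1$ we have $\|R(\rho)\|\le2\eta+\eta\rho$. In both ranges $\|R(\rho)\|\le3\eta\rho^2$, so $\|P_x^{-1}\ell_x(y)-\log_xy\|\le6\eta\rho^2$. Take
\[
\Phi=(\beta-\beta(o))/(2A),\qquad S_x=-2A\,P_x^{-1}(d\alpha_x)^*.
\]
Since $\|\nabla P\|\le2A^2$, we get $\|S\|\le4A^2$ and $\|\nabla S\|\le2A(8A^3+2A)\le20A^4$.

(2) Normal coordinates identify $M$ with $\R^m$. Polynomials in $(x,y)$ are dense in $C^3(B\times B)$, and each has the form $\langle\alpha(x),\beta(y)\rangle$ in some $\R^N$. Approximate $D$ and apply (1).

(3) Take direct sums of the maps $\Phi$ and of the maps $S_x$. Logarithms split over the factors, and squared distances add.
\end{proof}

The error in \eqref{eq:lift} is quadratic in the distance, so strong convexity absorbs it completely. This is why an approximation of the logarithm gives an exact dual.

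\begin{thm}\label{thm:ext}(Exact duality and convex extension)
Let $(\Phi,S)$ be a $\frac1{4\Gamma}$-lifting of $B$. Then $\Phi$ is exact, and
\begin{equation}\label{eq:inv}
d(x,y)\le2\Lambda\|\Phi(x)-\Phi(y)\|\qquad\text{for all }x,y\in B.
\end{equation}
For an admissible problem, there are convex functions $h_i:\R^N\to\R$, each determined by $F_i$ and the lifting, such that
\begin{equation}\label{eq:LP}
\min_{w\in\R^N}\ \sum_{i\in V}\big[h_i(w)+\tfrac12\|w\|^2\big]
\end{equation}
has minimizer $w^*=\Phi(x^*)$ and value $F^*$. Either of the following can be arranged.
\begin{enumerate}
\item[(a)] Each $h_i$ is $2\Lambda\Gamma$-Lipschitz.
\item[(b)] If each $\nabla F_i$ is $L$-Lipschitz on $B$, then each $\nabla h_i$ is $L'$-Lipschitz, where $L'=16\Lambda^2(\Gamma+L)^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $d(x,y)\le2r\le2\Gamma$, the right side of \eqref{eq:lift} is at most $\frac12d(x,y)$. This gives \eqref{eq:inv}.

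Let $F=F_i$ and $\phi=F-\frac12\|\Phi\|^2$. For $x\in B$ and $g\in\partial F(x)$, put $u=S_x^*g-\Phi(x)$. Strong convexity gives $F(y)\ge F(x)+\langle g,\log_xy\rangle+\frac12d(x,y)^2$. Hence, for $y\in B$,
\begin{align}
&\phi(y)-\phi(x)-\langle u,\Phi(y)-\Phi(x)\rangle\notag\\
&\qquad=F(y)-F(x)-\langle g,S_x(\Phi(y)-\Phi(x))\rangle-\tfrac12\|\Phi(y)-\Phi(x)\|^2\notag\\
&\qquad\ge\big(\tfrac12-\tfrac14-\tfrac18\big)d(x,y)^2=\tfrac18d(x,y)^2.\label{eq:key}
\end{align}
We construct $h=h_i$ so that, for all such $x$ and $g$,
\begin{equation}\label{eq:interp}
h(\Phi(x))=\phi(x)\quad\text{and}\quad u\in\partial h(\Phi(x)).
\end{equation}
For (a), let $h(w)=\sup_{x,g}[\phi(x)+\langle u,w-\Phi(x)\rangle]$. Then \eqref{eq:key} gives \eqref{eq:interp}, and all slopes satisfy $\|u\|\le\Lambda\Gamma+r/2\le2\Lambda\Gamma$.

For (b) we use smooth convex interpolation, as in \cite{AM,THG}. The map $x\mapsto u(x)$ is $2\Lambda(\Gamma+L)$-Lipschitz, so the last term of \eqref{eq:key} is at least $\|u(x)-u(y)\|^2/(2L')$. Define $h$ through its conjugate,
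\[
h^*(z)=\sup_{x\in B}\Big[\langle z,\Phi(x)\rangle-\phi(x)+\frac1{2L'}\|z-u(x)\|^2\Big].
\]
This function is $1/L'$-strongly convex, so $\nabla h$ is $L'$-Lipschitz. By \eqref{eq:key}, the supremum for $z=u(y)$ is attained at $x=y$. Thus $\Phi(y)\in\partial h^*(u(y))$, and \eqref{eq:interp} follows by conjugacy.

By the sum rule for finite convex functions, there are $g_i\in\partial F_i(x^*)$ with $\sum_ig_i=0$. Put $u_i=S_{x^*}^*g_i$, so that $\sum_iu_i=0$. By \eqref{eq:interp}, $u_i$ is a subgradient of $h_i+\frac12\|\cdot\|^2$ at $w^*$. Hence $w^*$ solves \eqref{eq:LP} with value $F^*$. It also follows that $x^*$ minimizes $F_i-\langle u_i,\Phi\rangle$ on $B$ for every $i$, so equality holds in \eqref{eq:D}.
\end{proof}

We now apply the operations of \cite{BCS,P1} to \eqref{eq:LP}.

\begin{alg}\label{alg}(Lifted dual ascent)
The nodes share a $\frac1{4\Gamma}$-lifting of $B$. Node $i$ stores a pair $(s_i,y_i)\in\R\times\R^N$, a vector $z_i\in\R^N$, a running sum $\sigma_i$ of pairs sent, and a record $\rho_{ji}$ for each edge $(j,i)$. Initially $s_i=1$ and all other variables are zero. Each node first performs $C$ once. After that, each iteration is one of the following operations.
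\begin{enumerate}
\item[$A$.] (Node $i$ sends.) Divide $(s_i,y_i)$ by $\operatorname{outdeg}(i)+1$, and add the result to $\sigma_i$.
\item[$B$.] (Node $j$ hears $\sigma_i$ along $(i,j)$.) Add $\sigma_i-\rho_{ij}$ to $(s_j,y_j)$, and set $\rho_{ij}=\sigma_i$.
\item[$C$.] (Node $i$ computes.) With $v=(y_i+z_i)/s_i$, let $w$ minimize $h_i(w)+\frac{s_i}2\|w-v\|^2$. Set $y_i=s_iw$ and $z_i=s_i(v-w)$.
\end{enumerate}
The estimate $x_i$ of node $i$ is a minimizer of $\|\Phi(x)-y_i/s_i\|$ over $x\in B$.
\end{alg}

\begin{rem}(Why \eqref{eq:D} is the relevant dual)
Suppose the packets of some method represent functions $Q_a$ in an $N$-dimensional space of functions on $B$. Suppose node $i$ has released $q_i$ from this space, and $\sum_aQ_a=\sum_iq_i$. The state certifies the lower bound $\sum_a\inf Q_a+\sum_i\inf(F_i-q_i)$. Moving all the $Q_a$ to one node cannot decrease this bound, and produces a value of the form \eqref{eq:D}. So these certificates can approach $F^*$ on all admissible problems only if an exact map of dimension $N$ exists.
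\end{rem}

\section{Convergence analysis}

For an edge $a=(i,j)$, write $(s_a,y_a)=\sigma_i-\rho_{ij}$ for the data in transit. For $a\in V\cup E$ with $s_a>0$, let $w_a=y_a/s_a$. Terms with $s_a=0$ are omitted from all sums. The potential of \cite{P1} is
\[
\Val=\sum_{a\in V\cup E}\frac{s_a}2\|w_a\|^2+\sum_{i\in V}h_i^*(z_i).
\]
Let $\epsilon_k=F^*+\Val$ after iteration $k$. Monotonicity and linear convergence in Euclidean space are due to \cite{P1,P2}. We give a proof in order to obtain the dependence on the lifting.

\begin{thm}\label{thm:conv}(Convergence to the minimizer)
Let \eqref{eq:P} be admissible. For any order of operations in Algorithm \ref{alg}, $\epsilon_k$ is nonnegative and nonincreasing. Suppose every $K$ consecutive iterations include $A$ and $C$ at each node and $B$ on each edge. Then there is a constant $C$, depending only on $n$ and $K$, such that for all $k\ge1$ and $i\in V$,
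\[
d(x_i^k,x^*)^2\le C\Lambda^2\epsilon_k,\qquad
\epsilon_k\le
\begin{cases}
C\Lambda^2\Gamma^2/k&\text{with the extensions (a)},\\
C\Lambda^2\Gamma^2e^{-k/(CL')}&\text{with the extensions (b)}.
\end{cases}
\]
\end{thm}

\begin{proof}
All operations preserve $\sum_as_a=n$ and $\sum_ay_a+\sum_iz_i=0$. Therefore, for any $c\in\R^N$,
\begin{equation}\label{eq:gap}
\Val+\sum_i\big[h_i(c)+\tfrac12\|c\|^2\big]
=\sum_a\frac{s_a}2\|w_a-c\|^2+\sum_i\big[h_i(c)+h_i^*(z_i)-\langle z_i,c\rangle\big].
\end{equation}
Every term on the right is nonnegative. The left side is smallest at $c=w^*$, where it equals $\epsilon_k$.

Operations $A$ and $B$ split and merge pairs. Splitting leaves $\Val$ unchanged. Merging weights $s,s'$ with values $w,w'$ lowers it by $\frac{ss'}{2(s+s')}\|w-w'\|^2$. Operation $C$ minimizes the $1/s_i$-strongly convex function $h_i^*(z)+\frac{s_i}2\|v-z/s_i\|^2$. So it lowers $\Val$ by at least $s_i/2$ times the squared change of $w_i$. This proves the first assertion.

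After the initial operations, $-\Val=\sum_i\min(h_i+\frac12\|\cdot\|^2)$. Strong convexity and the subgradients $u_i$ of Theorem \ref{thm:ext} give $\epsilon_0\le\frac12\sum_i\|u_i\|^2\le\frac n2\Lambda^2\Gamma^2$.

Under the schedule assumption, weight at any location has a route to any given node within $2nK$ iterations. Each iteration keeps at least a fraction $1/n$ of it on that route. Hence $s_i\ge n^{-2nK}$ for $k\ge2nK$. For smaller $k$, the same bound follows from the node's initial weight. It also holds for every positive edge weight, because a sender places on each edge as much as it keeps. Now \eqref{eq:inv} and \eqref{eq:gap} give
\[
d(x_i,x^*)^2\le16\Lambda^2\|w_i-w^*\|^2\le C\Lambda^2\epsilon_k.
\]

Consider $2K$ consecutive iterations, in which $\Val$ decreases by $\Delta$. Any two values merged in this window differ by at most $C\sqrt\Delta$, and the result lies between them. Each $w_i$ thus moves by at most $C\sqrt\Delta$. Each edge has a send followed by a receive, so the values at its endpoints are within $C\sqrt\Delta$. An edge with positive weight at the end of the window was last changed by a send in the window, so its value is within $C\sqrt\Delta$ of the sender's.

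Let $c$ be the final value at one node. By connectivity, all final values are within $C\sqrt\Delta$ of $c$. So is the value $p_i$ produced by the last operation $C$ at node $i$, and $z_i\in\partial h_i(p_i)$. By \eqref{eq:gap}, the final gap $\epsilon^+$ satisfies
\[
\epsilon^+\le C\Delta+\sum_i\big[h_i(c)-h_i(p_i)-\langle z_i,c-p_i\rangle\big].
\]
In case (b) this is at most $CL'\Delta$, so each window contracts the gap by the factor $1-1/(1+CL')$. In case (a), since $\Delta\le\epsilon_0$, it is at most $C\Lambda\Gamma\sqrt\Delta$. Whether or not the gap halves in the window, its reciprocal then increases by at least $1/(C\Lambda^2\Gamma^2)$. Both rates follow.
\end{proof}

For Fr\'echet means on a manifold of curvature at least $-1$, case (b) applies with $\Gamma=2r$ and $L=1+2r$.

\section{Length of the packets}

Lemma \ref{lem:lift}(2) gives no useful bound on $N$. In this section we determine how $N$ depends on the geometry.

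\subsection{Reducing the dimension}

A bounded factorization in any Hilbert space can be compressed by a random projection. This device is standard for approximate rank \cite{LS}. Here it must also preserve derivatives.

\begin{lem}\label{lem:JL}(Random projection)
Suppose the curvature of $M$ is at least $-b^2$, where $b\ge1$. A factorization with error $\eta\le1$ and $3$-size $A$ gives one in $\R^N$ with error $2\eta$ and $2$-size $2A$, where $N\le Cmbr A^4/\eta^2$ and $C$ is absolute.
\end{lem}

\begin{proof}
Let $\mathcal T$ consist of the vectors $\nabla^j\alpha_x(v,\dots,v)$ and $\nabla^j\beta_x(v,\dots,v)$ with $0\le j\le2$, $x\in B$ and $\|v\|\le1$. This set is compact and contains $0$. After an orthogonal projection that changes its inner products by at most $\eta/2$, we may assume that it lies in a finite-dimensional space.

For $\epsilon\le1$, volume comparison gives an $\epsilon$-net of $B$ with at most $(e^{2br}/\epsilon)^m$ points. A unit tangent ball has one with at most $(3/\epsilon)^m$ points. By parallel transport and the bound on the $3$-size, the covering numbers satisfy
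\[
\log\mathcal N(\mathcal T,3A\epsilon)\le Cm\big(br+\log(1/\epsilon)\big).
\]
For a bounded set $X\ni0$, the matrix deviation inequality and Dudley's inequality \cite[Theorems 9.1.1 and 8.1.10]{Ver} give a linear map $\Pi$ into $\R^N$ with
\[
\sup_{w\in X}\big|\|\Pi w\|-\|w\|\big|\le\frac C{\sqrt N}\int_0^\infty\sqrt{\log\mathcal N(X,\epsilon)}\,d\epsilon.
\]
For $X=\mathcal T-\mathcal T$, the right side is at most $CA\sqrt{mbr/N}$. Let $N$ be a large multiple of $mbrA^4/\eta^2$. By polarization, $\Pi$ changes inner products on $\mathcal T$ by at most $\eta/2$, and $\|\Pi w\|\le2A$ on $\mathcal T$. Second covariant derivatives are symmetric, so their values on the diagonal determine their norms. The pair $(\Pi\alpha,\Pi\beta)$ is as required.
\end{proof}

\subsection{Negative curvature}

We say that $M$ has \emph{bounded geometry} if its curvature tensor and each covariant derivative of it are bounded. All symmetric spaces have this property.

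\begin{thm}\label{thm:upper}(Upper bounds)
The ball $B$ has a $\frac1{4\Gamma}$-lifting with the following bounds.
\begin{enumerate}
\item If $M$ is a product of Euclidean spaces and real hyperbolic spaces of curvature $-1$, then $N\le Cmr^7\Gamma^2$ and $\Lambda\le Cr^6$, with $C$ absolute.
\item If $M$ is a product of Euclidean spaces and manifolds of bounded geometry with curvature bounded above by a negative constant, then $N,\Lambda\le C\Gamma^C$.
\item If $M$ has bounded geometry, then $N,\Lambda\le Ce^{Cr}\Gamma^C$.
\end{enumerate}
In (2) and (3), $C$ depends only on $M$.
\end{thm}

\begin{proof}
Euclidean factors have the lifting $\Phi(x)=(x-o)/2$, $S=2I$. By Lemmas \ref{lem:lift} and \ref{lem:JL}, it suffices to treat one curved factor and to bound the $3$-size of a factorization with error $\eta=1/(48\Gamma)$.

\smallskip
\textbf{Part (1).} We find a factorization with error zero and $3$-size $Cr^{3/2}$. It uses complex powers of a kernel, in the spirit of \cite{DH}. In the hyperboloid model, $x=(x_0,\vec x)$ with $x_0^2-\|\vec x\|^2=1$, and $o=(1,0)$. With $u(x)=\vec x/x_0$,
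\[
z:=\cosh d(x,y)=x_0y_0\big(1-u(x)\cdot u(y)\big).
\]
The identity $\int_0^\infty ds/(\cosh s+\cosh\rho)=\rho/\sinh\rho$ shows, by differentiation in $z$, that
\[
D(x,y)=\text{const}+\int_0^\infty\log(1+z/\cosh s)\,ds.
\]
The constant does not affect \eqref{eq:fact}. Put $\sigma=1/(2r)$ and $t=\sigma+i\tau$. Mellin inversion gives $\log(1+w)=\int_\R w^t(2t\sin\pi t)^{-1}d\tau$ for $w>0$. Expanding $z^t$ by the binomial series yields
\begin{gather}
D(x,y)=\text{const}+\int_\R\sum_{k\ge0}c_k(\tau)\,x_0^t\,y_0^t\,\big(u(x)\cdot u(y)\big)^k\,d\tau,\label{eq:mellin}\\
c_k(\tau)=\frac{(-1)^k\binom tk}{2t\sin\pi t}\int_0^\infty(\cosh s)^{-t}ds.\notag
\end{gather}
The last integral has modulus at most $2/\sigma$, and $|\sin\pi t|\ge\sin(\pi\sigma)\cosh(\pi\tau)\ge\sigma e^{\pi|\tau|}$. Since $\sigma\le\frac12$,
\[
\Big|\binom tk\Big|\le\Big|\binom\sigma k\Big|\frac{|t|}\sigma\prod_{j\ge1}\Big(1+\frac{\tau^2}{(j-\frac12)^2}\Big)^{1/2}
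=\Big|\binom\sigma k\Big|\frac{|t|}\sigma\sqrt{\cosh\pi\tau}.
\]
Also $\sum_k|\binom\sigma k|=2$. Hence
\begin{equation}\label{eq:ck}
\sum_k|c_k(\tau)|\le2\sigma^{-3}e^{-\pi|\tau|/2},
\end{equation}
and all the sums and integrals converge absolutely. Define
\[
\beta(y)=\big(|c_k(\tau)|^{1/2}\,y_0^t\,u(y)^{\otimes k}\big)_{\tau,k}\ \in\ L^2\Big(\R;\bigoplus_k(\mathbb C^m)^{\otimes k}\Big).
\]
Define $\tilde\alpha$ in the same way with the coefficients $c_k/|c_k|^{1/2}$, and let $\alpha$ be its complex conjugate. For the real part of the inner product, $\langle\alpha(x),\beta(y)\rangle$ is the integral in \eqref{eq:mellin}.

To bound derivatives, extend a unit speed geodesic through $x\in B$ to $x(\zeta)=x\cosh\zeta+v\sinh\zeta$, for complex $|\zeta|\le\frac14$. Then
\[
|x_0(\zeta)|^2-\|\vec x(\zeta)\|^2=\cos(2\operatorname{Im}\zeta)>0,
\]
so $\|u(x(\zeta))\|<1$. Since $|v_0|<x_0$, we have $|x_0(\zeta)/x_0-1|\le e^{1/4}-1<0.3$. Thus $|\arg x_0(\zeta)|<\pi/8$ and $|x_0(\zeta)|\le2e^r$, which gives $|x_0(\zeta)^t|^2\le6e^{\pi|\tau|/4}$. By \eqref{eq:ck}, $\tilde\alpha$ and $\beta$ are holomorphic in $\zeta$ and bounded by $Cr^{3/2}$. The same estimates on a complex neighborhood of $x$ show that they are smooth.

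Cauchy's estimates bound their first three derivatives along geodesics by $Cr^{3/2}$. Polarization then bounds the symmetrized covariant derivatives. By the Ricci identity, a third covariant derivative differs from its symmetrization by curvature terms applied to the first derivative. So the $3$-size is at most $Cr^{3/2}$.

\smallskip
\textbf{A smoothing step for parts (2) and (3).} Let $B'$ be the ball of radius $r+1$ about $o$. Suppose Borel maps $a,b$ on $B'$, with norms at most $A_0$, satisfy
\begin{equation}\label{eq:rough}
|\langle a(x),b(y)\rangle-D(x,y)|\le\epsilon.
\end{equation}
Bounded geometry provides a uniformly locally finite cover by unit normal charts and a subordinate partition of unity, with uniformly bounded derivatives \cite[Appendix 1]{Shu}. Let $\mathcal A$ mollify at a small scale $h$ in each chart and combine the results by this partition. Then $\alpha=\mathcal Aa$ and $\beta=\mathcal Ab$ have $3$-size $CA_0h^{-3}$ on $B$.

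The function $\langle\alpha,\beta\rangle-(\mathcal A\otimes\mathcal A)D$ has $C^3$ norm at most $C\epsilon h^{-3}$. The local $C^j$ norm of $(\mathcal A\otimes\mathcal A)D-D$ is at most $Ch$ times the local $C^{j+1}$ norm of $D$. Hessian comparison, with the fact that $\log_x$ is $1$-Lipschitz, bounds the $C^2$ norm of $D$ on $B'\times B'$ by $Cr^2$. Bounded geometry bounds its $C^4$ norm on $\{d\le3\}$ by $C$. So \eqref{eq:fact} holds for $h=\eta/(Cr^2)$ and $\epsilon=\eta h^3/C$. It remains to bound $A_0$ in \eqref{eq:rough}.

\smallskip
\textbf{Part (3).} Take a net of $B'$ of mesh $\epsilon/(Cr)$, with at most $Ce^{Cr}\epsilon^{-C}$ points. Let $a(x)$ be the row of the matrix of $D$ at the net point nearest to $x$. Let $b(y)$ be the coordinate vector of the net point nearest to $y$. This gives $A_0\le Ce^{Cr}\epsilon^{-C}$.

\smallskip
\textbf{Part (2).} Rescaling changes only the constants, so assume the curvature is at most $-1$. We show $A_0\le C(r/\epsilon)^C$ by telescoping along geodesics, as Ozawa \cite{Oza} does for hyperbolic graphs.

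Write $|x|=d(o,x)$ and $G(x,y)=|x|+|y|-d(x,y)$. Let $x_s$ be the projection of $x$ onto the ball of radius $s$ about $o$. For $|x|,|y|\le s+1$, put $\kappa_s(x,y)=G(x,y)-G(x_s,y_s)$. Then on $B'\times B'$,
\begin{equation}\label{eq:tele}
d(x,y)=|x|+|y|-\sum_{s=0}^{\lceil r\rceil}\kappa_s(x_{s+1},y_{s+1}).
\end{equation}
Each $\kappa_s$ is bounded by $4$ and is $4$-Lipschitz in each variable. We claim that
\begin{equation}\label{eq:decay}
|\kappa_s(x,y)|\le Ce^{-d(x,y)}.
\end{equation}
We may assume $d(x,y)\ge5$, so $s\ge2$. Move $x$ to $x_s$, and then $y$ to $y_s$, at unit speed. Let $p$ be the moving point and $q$ the other one. Then $G$ decreases at the rate $1-\cos\theta$, where $\theta$ is the angle at $p$ between $o$ and $q$. We have $|p|\ge2$, $|q|\le|p|+1$ and $d(p,q)\ge d(x,y)-2$. Comparison with the hyperbolic law of cosines gives
\[
1-\cos\theta\le\frac{\cosh|q|}{\sinh|p|\,\sinh d(p,q)}\le Ce^{-d(x,y)}.
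\]
The motion lasts for time at most $2$, which proves \eqref{eq:decay}.

Let $\epsilon'=\epsilon/(Cr^2)$. Restrict $\kappa_s$ to a maximal $\epsilon'$-separated subset of its ball, and delete the entries at distance greater than $\log(1/\epsilon')$. By volume comparison, each row has at most $C(\epsilon')^{-C}$ nonzero entries. Rows and coordinate vectors, chosen as in part (3), therefore represent $\kappa_s$ with error $C\epsilon'$ and norms at most $C(\epsilon')^{-C}$.

Take the direct sum over $s$, with two more coordinates for $|x|+|y|$. By \eqref{eq:tele} this represents $d$ with error $Cr\epsilon'$. Tensor squares then represent $d^2$ with error $Cr^2\epsilon'$. Hence \eqref{eq:rough} holds with $A_0\le C(r/\epsilon)^C$. Since $r\le\Gamma$, part (2) follows.
\end{proof}

\subsection{Higher rank}

In higher rank, an exact dual must distinguish two circles that nearly coincide when seen from $o$. It must also do so for every rotation of the pair. The next lemma turns this into a bound on $N$.

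Let a compact Lie group $\mathcal K$ act transitively on a compact manifold $\Omega$, both carrying their invariant probability measures. For probability measures $\nu_0,\nu_1$ on $\Omega$, define $T:L^2(\Omega)\to L^2(\mathcal K)$ by
\[
T\psi(k)=\int\psi(k\omega)\,d\nu_1(\omega)-\int\psi(k\omega)\,d\nu_0(\omega).
\]

\begin{lem}\label{lem:rank}(Two measures)
Let $Y:\Omega\to B$ be a map, and let $\gamma>0$ and $\theta\ge0$. Suppose $(F_0^k,F_1^k)$, $k\in\mathcal K$, are two-node problems such that $F_j^k(Y(\omega))$ is continuous in $(k,\omega)$, $0\le F_j^k\le H$ on $B$, and
\[
F_0^k+F_1^k\ge2\theta+\gamma\ \text{ on }M,\qquad F_j^k(Y(k\omega))\le\theta\ \text{ for }\omega\in\operatorname{supp}\nu_j.
\]
If $\Phi:B\to\R^N$ has duality gap less than $\gamma/4$ on all these problems, then $N+1\ge\gamma^2/(2H\|T\|)^2$.
\end{lem}

\begin{proof}
For each $k$, choose a dual point $(u,-u)$ whose value in \eqref{eq:D} is at least $2\theta+\frac34\gamma$. Put $\phi_k=\langle u,\Phi\rangle+\inf_B(F_0^k-\langle u,\Phi\rangle)$. Then
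\[
2\theta+\tfrac34\gamma-F_1^k\le\phi_k\le F_0^k\quad\text{on }B,
\]
and in particular $|\phi_k|\le H$.

Partition $\mathcal K$ and $\Omega$ into finitely many Borel cells of positive measure, and write $[\cdot]$ for a fixed point of each cell. Take the cells so small that replacing $(k,\omega)$ by $([k],[\omega])$ changes $F_j^k(Y(\omega))$ by at most $\gamma/8$. The step functions $\psi_k(\omega)=\phi_{[k]}(Y([\omega]))$ span a space of dimension at most $N+1$. They satisfy $\psi_k\le\theta+\gamma/8$ on $k\operatorname{supp}\nu_0$ and $\psi_k\ge\theta+5\gamma/8$ on $k\operatorname{supp}\nu_1$.

Let $(e_j)$ be an orthonormal basis of this space. By Cauchy--Schwarz,
\[
\gamma^2/4\le|T\psi_k(k)|^2\le H^2\sum_j|Te_j(k)|^2.
\]
Integrating over $k$ gives the result.
\end{proof}

We estimate $\|T\|$ by the method of Lafforgue \cite{Laf}; see also \cite{HL}. For the Legendre polynomials $P_l$ with $l\ge1$, write $p_l(\vartheta)=P_l(\cos\vartheta)$. Bernstein's inequalities \cite[Theorems 1.22.1 and 7.3.3]{Sze} give
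\begin{equation}\label{eq:leg}
|p_l'(\vartheta)|\le l,\qquad|p_l(\vartheta)|\le(l|\sin\vartheta|)^{-1/2}.
\end{equation}
We set $p_0=1$, and note that $\min\{l\epsilon,l^{-1/2}\}\le\epsilon^{1/3}$.

\begin{thm}\label{thm:lower}(Exponential lower bound)
Let $M$ be a symmetric Hadamard manifold with an irreducible factor of rank at least two. There are $c,r_0>0$, depending only on $M$, with the following property. If $r\ge r_0$, $\Gamma\ge4r$, and $\Phi:B\to\R^N$ has duality gap at most $cr^2$ on every admissible two-node problem, then $N\ge e^{cr}$. For $M=\mathcal P_p$ with $p\ge4$, it suffices to assume this gap for Fr\'echet means of two points of $B$.
\end{thm}

\begin{proof}
A simple real Lie algebra of real rank at least two contains $\mathfrak{sp}_4(\R)$ or $\mathfrak{sl}_3(\R)$ \cite[Section 1.6]{BHV}. The corresponding subgroup has a totally geodesic orbit \cite{Mos}. So $M$ contains a totally geodesic copy $\Sigma$ of $Sp_4(\R)/U(2)$ or $SL_3(\R)/SO(3)$. We realize these as submanifolds of $\mathcal P_4$ and $\mathcal P_3$, and by homogeneity we place the identity matrix at $o$.

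Distances in $\Sigma$ are $\lambda$ times the matrix distances $d_0$, for some fixed $\lambda>0$. Put $\ell=r/14$ and $t=\ell/\lambda$, and assume $t$ is large. Orthogonal matrices act by $X\mapsto kXk^T$. In each case we apply Lemma \ref{lem:rank} with
\begin{equation}\label{eq:target}
\gamma\ge\ell^2/2,\qquad H=4r^2,\qquad\|T\|\le Ce^{-t/C},
\end{equation}
which proves the theorem.

\smallskip
\textbf{Case 1:} $\Sigma=Sp_4(\R)/U(2)$. Let $J$ be the complex structure on $\R^4$ with $Je_1=e_4$ and $Je_2=e_3$. Then $\Sigma=\{X\in\mathcal P_4:XJX=J\}$, and $\mathcal K=U(2)$ consists of the rotations commuting with $J$. Let $\Omega$ be the manifold of oriented Lagrangian planes. Put $Y(U)=e^t\Pi_U+e^{-t}(I-\Pi_U)$, where $\Pi_U$ is the orthogonal projection onto $U$.

Write $R_{ij}$ for rotations of the $(e_i,e_j)$ plane. Let $U_0$ be the plane $e_1\wedge e_2$, and let $\sin\epsilon=e^{-t/4}$. For $j=0,1$, let $\nu_j$ be the distribution of $R_{14}(j\epsilon)R_{23}(\vartheta)U_0$ with $\vartheta$ uniform. Set
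\[
X_0=\diag(e^{2t},1,1,e^{-2t}),\qquad X_1=R_{14}(\epsilon)X_0R_{14}(\epsilon)^T,\qquad F_j^k=\tfrac12d(\cdot,kX_jk^T)^2.
\]
All these points lie in $B$. The rotations $R_{23}$ fix $X_0$, so $d_0(X_j,Y(U))=2t$ for $U\in\operatorname{supp}\nu_j$. We can therefore take $\theta=2\ell^2$.

The matrix $X_0^{-1}X_1$ has eigenvalues $1,1,e^{\pm\mu}$, where
\[
\cosh\mu=\cos^2\epsilon+\cosh(4t)\sin^2\epsilon\ge\tfrac12e^{7t/2}.
\]
Thus $\mu\ge3t$, and $F_0^k+F_1^k\ge\frac14d(X_0,X_1)^2\ge\frac92\ell^2$. So $\gamma=\ell^2/2$ is allowed.

To estimate $T$, represent an oriented plane by its unit bivector $\omega$. The two vectors
\[
(\omega_{12}\pm\omega_{34},\ \omega_{13}\pm\omega_{42},\ \omega_{14}\pm\omega_{23})
\]
identify the oriented planes with $S^2\times S^2$. The Lagrangian planes are those with $\omega_{14}+\omega_{23}=0$. Hence $\Omega=S^1\times S^2$, on which $\mathcal K$ acts through $SO(2)\times SO(3)$. The plane $R_{14}(j\epsilon)R_{23}(\vartheta)U_0$ corresponds to the two equatorial points with longitudes $\vartheta\pm j\epsilon$.

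Decompose a real function $\psi$ into components $\psi_{ql}$ of frequency $q$ on $S^1$ and degree $l$ on $S^2$. If two points $\omega,\omega'$ differ by angles $\vartheta_1,\vartheta_2$ in the two factors, the addition formula gives
\[
\int_{\mathcal K}\psi(k\omega)\psi(k\omega')\,dk=\sum_{q,l}\|\psi_{ql}\|^2\cos(q\vartheta_1)\,p_l(\vartheta_2).
\]
Expanding the square and shifting $\vartheta$ in the cross term, we obtain
\[
\|T\psi\|^2=\sum_{q,l}\|\psi_{ql}\|^2\,\frac1\pi\int_0^{2\pi}\cos(q\vartheta)\big[p_l(\vartheta)-p_l(\vartheta-2\epsilon)\big]d\vartheta.
\]
By \eqref{eq:leg}, this is at most $C\epsilon^{1/3}\|\psi\|^2$. So \eqref{eq:target} holds. Since $\Sigma\subset\mathcal P_4\subset\mathcal P_p$ for $p\ge4$, this case also proves the last sentence of the theorem.

\smallskip
\textbf{Case 2:} $\Sigma=\{X\in\mathcal P_3:\det X=1\}$. Let $\mathcal K=SO(3)$, $\Omega=S^2$ and
\[
Y(v)=e^{2t}vv^T+e^{-t}(I-vv^T),\qquad Q=\diag(q^2,-q^{-1},-q^{-1}),\qquad q=e^{t/20}.
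\]
Let $\tan\epsilon=q^{-3/2}$, and let $\nu_j$ be uniform on the circle $v_1=\sin(j\epsilon)$. Note that $v^TQv=0$ on $\operatorname{supp}\nu_1$. On spherical harmonics of degree $l$,
\[
T\psi(k)=\big(P_l(\sin\epsilon)-P_l(0)\big)\psi(ke_1).
\]
So $\|T\|\le C\epsilon^{1/3}$ by \eqref{eq:leg}. We now enclose the images of the two circles in distant convex sets.

For $X\in\Sigma$, write the eigenvalues of $X^{1/2}QX^{1/2}$ as $e^\tau,-e^{\sigma_1},-e^{\sigma_2}$, with $\sigma_1\le\sigma_2$. Then $\tau+\sigma_1+\sigma_2=0$. Define
\[
g_+=\max\{\tau,\sigma_2\},\qquad g_-=-\min\{\tau,\sigma_1\},\qquad g=\max\{1,\ g_+,\ -\tfrac32\tau\}.
\]
The functions $g_\pm$ are the logarithms of the operator norms of $(X^{1/2}QX^{1/2})^{\pm1}$. Along a geodesic they have the form $s\mapsto\log\|e^{sZ}We^{sZ}\|$ with $Z$ real and diagonal. They are convex by the three lines theorem.

We claim that $g$ is convex. On the open set $\{\tau<\sigma_1\}$, it equals $\max\{1,g_+,\frac32g_-\}$. At any other point, $0=\tau+\sigma_1+\sigma_2\le2\tau+g_+$, so
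\[
-\tfrac32\tau\le\tfrac34g_+<\max\{1,g_+\}.
\]
Near such a point, $g=\max\{1,g_+\}$. Thus $g$ is locally convex, and hence convex. It is also $\frac32$-Lipschitz for $d_0$, by the formulas
\begin{equation}\label{eq:ray}
e^{-\tau}=\max_{w\ne0}\frac{w^TQ^{-1}w}{w^TXw},\qquad e^{g_+}=\max_{w\ne0}\frac{|w^TQw|}{w^TX^{-1}w}.
\end{equation}

Let $Z_0=\{X\in\Sigma:X_{11}\le e^{-t}\}$ and $Z_1=\{X\in\Sigma:g(X)\le t\}$. Both sets are closed and convex, since $X_{11}$ is a positive combination of exponentials along a geodesic. Clearly $Y(\operatorname{supp}\nu_0)\subset Z_0$.

Let $v\in\operatorname{supp}\nu_1$ and $\Pi=I-vv^T$. Since $v^TQv=0$,
\[
Y(v)^{1/2}QY(v)^{1/2}=e^{t/2}\big(v(Qv)^T+(Qv)v^T\big)+e^{-t}\Pi Q\Pi.
\]
The first term has eigenvalues $0$ and $\pm e^{t/2}\|Qv\|$, and $q^{-1}\le\|Qv\|\le q^2$. So the matrix has norm at most $2q^2e^{t/2}\le e^t$, and its largest eigenvalue is at least $q^{-1}e^{t/2}-q^2e^{-t}\ge1$. Hence $g_+\le t$ and $\tau\ge0$, so $Y(v)\in Z_1$.

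On $Z_0$, taking $w=e_1$ in \eqref{eq:ray} gives $-\tau\ge0.9t$, so $g\ge1.35t$. The Lipschitz bound now gives $d(Z_0,Z_1)\ge\ell/5$. Define, on all of $M$,
\[
F_j^k=\tfrac12d(\cdot,o)^2+35\ell\,d(\cdot,kZ_jk^T).
\]
Since $d(o,Y(v))=\sqrt6\,\ell$, we can take $\theta=3\ell^2$. Also $F_0^k+F_1^k\ge7\ell^2$, so $\gamma=\ell^2$ is allowed. On $B$ these functions are at most $4r^2$, and their subgradients have norm at most $r+35\ell\le4r$. Finally,
\[
d(x^*,o)^2\le F_0^k(o)+F_1^k(o)\le70\sqrt6\,\ell^2\le r^2.
\]
The problems are therefore admissible, and \eqref{eq:target} holds.
\end{proof}

\begin{cor}(Rank dichotomy)
Let $M$ be a symmetric Hadamard manifold, and let $N(r)$ be the least dimension of an exact map for $\Gamma=4r$. If all irreducible factors of $M$ have rank one, then $N(r)\le Cr^C$. Otherwise $e^{cr}\le N(r)\le e^{Cr}$ for large $r$. The constants depend only on $M$. For $M=\mathcal P_p$, the first alternative holds exactly when $p\le2$.
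\end{cor}

\begin{proof}
An irreducible factor of rank one is a line or has curvature bounded above by a negative constant. Apply Theorems \ref{thm:ext}, \ref{thm:upper} and \ref{thm:lower}. For $p\ge2$, the space $\mathcal P_p$ is the product of a line and an irreducible space of rank $p-1$.
\end{proof}

\section{Conclusion}

For admissible problems, the dual ascent of \cite{P1} extends to every Hadamard manifold. The strong convexity that it requires in Euclidean space also absorbs the error made in linearizing the geometry. The cost is a longer packet and a harder local step. On symmetric spaces, the ranks of the irreducible factors decide whether the packet length is polynomial or exponential. Theorem \ref{thm:ext} does not refer to the network, so other Euclidean methods can be applied to \eqref{eq:LP} as well.

Two questions remain open here. We do not know whether the hyperbolic lifting and operation $C$ can be implemented in polynomial time. We also do not know whether Fr\'echet means alone force exponential dimension on $\mathcal P_3$, where our lower bound uses distance functions of convex sets.

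\end{document}
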